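\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Robustness of Generalized Seriation Rankings:\\
A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized spectral seriation ranks the unlabeled samples of a mini-batch from
their similarities to one another and to labeled samples. The main theorem of
Wang, Dai, Bai and Li states that this ranking survives every perturbation of
the similarity matrix below an explicit threshold. However, the theorem cannot
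be proved at its intended strength. Read literally, its threshold is zero. When
the indices in the threshold are taken to be distinct, the theorem is false,
even for a well-ordered cosine similarity matrix of six samples. In this work,
we give that counterexample and prove a corrected theorem, whose threshold is
proportional to the smallest gap between the ranking scores. The proof subtracts
two linear systems and takes norms, with no eigenvalue or eigenvector expansion.
It shows that the original bound becomes valid once one of its factors is
replaced by the true gap, and that it can then be enlarged by a factor of
$2n/\sqrt{n+1}$ for $n$ unlabeled samples. We also treat noise in the labeled
Fiedler vector and in the features, and show that the dependence on the gap is
necessary.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{emi-supervised} regression aims to learn a real-valued target
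when only a few samples carry labels. One way to use the remaining samples is to
estimate their order and train against that estimate. CLSS~\cite{clss} obtains
the order by spectral seriation~\cite{atkins} of the unlabeled features.
GCLSS~\cite{gclss} brings in the labeled samples as well: it computes a Fiedler
vector on them, extends this vector to the unlabeled samples by minimizing a
Laplacian quadratic form, and sorts the resulting scores.

Since learned features are noisy, it matters whether the order is stable. The
main theorem of GCLSS~\cite[Theorem~III.5]{gclss} asserts stability below an
explicit noise threshold. Its derivation rests on first-order expansions of
eigenvalues and eigenvectors. Nevertheless, the threshold never looks at the
distance between two scores, and nearly equal scores can be swapped by very
little noise.

To repair this, we work with the linear system that defines the scores.
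Subtracting its clean version from its noisy version bounds the movement of the
scores exactly, and the order is kept as long as this movement is smaller than
their separation. Our contributions are as follows:
\begin{itemize}
\item We prove a robustness theorem for generalized seriation in a few lines
(Theorem~\ref{thm:main}). It has no remainder terms and allows negative
similarities and repeated eigenvalues of the unlabeled block.
\item We recover the threshold of~\cite{gclss}, with one factor corrected and a
better constant, and determine a class of matrices for which the original
statement is true (Corollary~\ref{cor:source}).
\item We disprove the original statement by an exact example
(Proposition~\ref{prop:example}), and show that no positive threshold built from
the same two matrix blocks can work with three or more labeled samples
(Proposition~\ref{prop:gap}).
\end{itemize}
We stress that this paper does not prove the theorem of~\cite{gclss} in its
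intended generality, because that statement is false. The appendix to
which~\cite{gclss} defers its derivation is absent from the version available to
us, so our comparison is with its statement and its two supporting lemmas. We
use neither lemma.

\section{Related works}

\subsection{Spectral seriation}
Atkins, Boman and Hendrickson~\cite{atkins} showed that the Fiedler vector
recovers a hidden order from a Robinson similarity matrix. Their basic recovery
statement already requires this vector to have distinct entries. Fogel,
d'Aspremont and Vojnovic~\cite{fogel} then studied noisy rankings through
perturbation bounds for the Fiedler vector. For deep regression,
CLSS~\cite{clss} derived approximate noise tolerances by a first-order argument,
and GCLSS~\cite{gclss}, the work closest to ours, extended this analysis to
mixed batches. We know of no other proof or correction of its theorem.

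\subsection{Graph-based semi-supervised learning}
The scores of GCLSS are the harmonic solution of Zhu, Ghahramani and
Lafferty~\cite{zhu}, with a Fiedler vector as boundary data. Thorpe and
Wang~\cite{thorpe} certified the robustness of harmonic solutions on random
geometric graphs, and passed from scores to class decisions through a margin
condition. Our setting is one fixed matrix, and the gap between scores plays the
role of the margin.

\subsection{Matrix perturbation}
The tools below are standard. Subtracting two linear systems and absorbing the
error term is the classical normwise perturbation
argument~\cite[Ch.~7]{higham}. Our bound for a recomputed Fiedler vector is a
Davis--Kahan inequality in the form of Yu, Wang and Samworth~\cite{yu}, proved
by the curvature argument of Vu and Lei~\cite{vu}. What we add is their
application to this ranking, together with the counterexamples.

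\section{Methodology}

In this section, we fix the notation, restate the claim of~\cite{gclss}, and
present the corrected robustness analysis. All proofs are given in the
appendices.

\subsection{Preliminary knowledge}
We write $\one$ for the all-ones vector, $\|\cdot\|_2$ for the Euclidean or
spectral norm, and $\|X\|_\infty$ for the largest absolute row sum of $X$. The
Laplacian of a symmetric matrix $X$ is
$\Lap(X)=\operatorname{diag}(X\one)-X$.

Let $\cS^m$ be the symmetric similarity matrix of $m\ge2$ labeled samples
followed by $n\ge2$ unlabeled samples, and let $\cS$ be its labeled block. The
matrix is \emph{well-ordered} for labels $y$ if $\cS^m_{ij}>\cS^m_{ik}$ whenever
$|y_i-y_j|<|y_i-y_k|$. Our positive results do not need this property. We
partition
\[
\bL^m=\Lap(\cS^m)=
\begin{pmatrix}\bL&\bL_m^\top\\ \bL_m&\bL'\end{pmatrix},
\]
where $\bL'$ is $n\times n$. Since the rows of $\bL^m$ sum to zero,
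\begin{equation}\label{eq:rows}
\bL'\one=-\bL_m\one .
\end{equation}
We assume that $\bL'$ is positive definite, which is exactly the condition for
the minimization below to have a unique solution. Its eigenvalues are
$0<\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors
$\alpha_1,\dots,\alpha_n$.

\subsection{Generalized seriation and the claimed threshold}

\subsubsection{The ranking}
The \emph{reference} $r\in\mathbb R^m$ is the Fiedler vector of the labeled
samples, i.e., a minimizer of $x^\top\Lap(\cS)x$ over unit vectors
$x\perp\one$. The \emph{scores} $r'\in\mathbb R^n$ minimize $u^\top\bL^mu$ over
$u=(r;r')$, so that
\begin{equation}\label{eq:system}
\bL'r'+\bL_mr=0 .
\end{equation}
This is the closed form in~\cite[Corollary~III.2]{gclss}. The generalized
seriation ranking is the order of the entries of $r'$, and its \emph{gap} is
\[
g=\min_{i\ne j}|r'_i-r'_j| .
\]

\subsubsection{The claim}
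Let $\Delta\cS^m$ be a symmetric perturbation and put
$\eps=\|\Delta\cS^m\|_\infty$. Let $\sigma_1$ be the smallest singular value of
$\bL_m$, and set
\[
a=\min_{i,j,k}|\alpha_{ik}-\alpha_{jk}|,\qquad
\hat g=\frac{\sigma_1a}{\lambda_n},
\]
where $\alpha_{ik}$ is entry $k$ of $\alpha_i$. In this notation,
\cite[Theorem~III.5]{gclss} claims that the ranking is unchanged whenever
\begin{equation}\label{eq:claim}
\eps\le\tau:=\min\Big\{\frac{\sigma_1}{2},\
\frac{\lambda_1^2\,\hat g}{8\sqrt2\,n\|\bL_m\|_\infty}\Big\}.
\end{equation}

If $i=j$ is allowed in the definition of $a$, then $\tau=0$, and the claim holds
simply because $\Delta\cS^m=0$. We therefore require $i\ne j$. Three further
points are open to interpretation, and Section~\ref{sec:examples} addresses each
of them.
\begin{enumerate}
\item The quantity $a$ may be meant to compare entries of one eigenvector, as in
$\min_{i\ne j,\,k}|\alpha_{ki}-\alpha_{kj}|$.
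\item The theorem attributes the pairs $(\lambda_i,\alpha_i)$ to $\bL_m$,
whereas the closed form attributes them to $\bL'$. We use $\bL'$ by default,
since $\bL_m$ need not be square.
\item The reference may be meant as an eigenvector of the block $\bL$ rather
than of $\Lap(\cS)$.
\end{enumerate}

\subsection{Robustness analysis}
Let $\tilde r$ and $\tilde r'$ be the reference and the scores for
$\cS^m+\Delta\cS^m$. We consider two settings.

\textit{Fixed reference:} Here $\tilde r=r$, as happens when the labeled block
is free of noise. In this setting $r$ may be any unit vector. We put
$M=\|u\|_2$.

\textit{Recomputed reference:} Here $\tilde r$ is a Fiedler vector of the noisy
labeled block, with its sign chosen so that $r^\top\tilde r\ge0$. Let $\gamma$
be the difference between the two smallest eigenvalues of $\Lap(\cS)$ on
$\one^\perp$, with $\gamma=\infty$ if $m=2$. We assume $\gamma>0$, so that $r$
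is determined up to sign, and put $M=\|u\|_2+2\sqrt2\,\|\bL_m\|_2/\gamma$.

We begin with two lemmas. The second is needed only for a recomputed reference.

\begin{lemma}\label{lem:lap}
Every symmetric matrix $X$ satisfies $\|\Lap(X)\|_2\le2\|X\|_\infty$.
\end{lemma}

\begin{lemma}\label{lem:fiedler}
A recomputed reference satisfies
$\|\tilde r-r\|_2\le4\sqrt2\,\eps/\gamma$.
\end{lemma}

The corrected main theorem follows.

\begin{theorem}\label{thm:main}
In either setting, suppose that $r'_i>r'_j$ and
\[
\eps\le\frac{\lambda_1\,(r'_i-r'_j)}{4\sqrt2\,M}.
\]
Then the noisy scores are well defined and $\tilde r'_i>\tilde r'_j$. In
particular, the whole ranking is unchanged whenever
\begin{equation}\label{eq:main}
\|\Delta\cS^m\|_\infty\le\frac{\lambda_1\,g}{4\sqrt2\,M}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, subtracts Eq.~\eqref{eq:system} from its
noisy version to obtain
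\[
\lambda_1\|\tilde r'-r'\|_2\le2\eps\big(M+\|\tilde r'-r'\|_2\big),
\]
from which the theorem is immediate. Bounding $M$ puts the result in the form of
Eq.~\eqref{eq:claim}.

\begin{corollary}\label{cor:source}
Let the reference be fixed.
\begin{enumerate}
\item[(a)] The ranking is unchanged whenever
\[
\eps\le\frac{\lambda_1^2\,g}{4\sqrt{2(n+1)}\,\|\bL_m\|_\infty}.
\]
\item[(b)] If $\eps\le\tau$, then any two scores that differ by at least
$\frac{\sqrt{n+1}}{2n}\hat g$ keep their order. Hence the claim
of~\cite{gclss} is true whenever $g\ge\frac{\sqrt{n+1}}{2n}\hat g$.
\item[(c)] If $m=n=2$ and $r$ is the Fiedler vector, then $g\ge\hat g$, so the
claim is true.
\end{enumerate}
\end{corollary}

Thus replacing $\hat g$ by $g$ repairs Eq.~\eqref{eq:claim} for a fixed
reference. After this change, the first entry of the minimum can be dropped and
the second can be multiplied by $2n/\sqrt{n+1}$. We also obtain a corrected form
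of the feature noise bound in~\cite[Corollary~III.6]{gclss}.

\begin{corollary}\label{cor:feature}
Let $\cS^m$ be the Gram matrix of unit feature vectors, and replace one
unlabeled feature $z$ by a unit vector $z+\Delta z$. The ranking is unchanged
whenever
\[
\|\Delta z\|_2\le\frac{\lambda_1\,g}{4\sqrt2\,(m+n-1)\|u\|_2}.
\]
\end{corollary}

\section{Counterexamples}\label{sec:examples}

We next show that the correction is needed, first on one explicit batch and then
in general. All calculations are exact.

\subsection{A well-ordered batch of six samples}

\textit{Data:} We take $m=n=3$, the labels $y=(3,2,1,8,10,11)$, of which the
last three are hidden, and for $|t|<1/2$ the matrix
\[
\setlength{\arraycolsep}{3pt}
\cS^m(t)=\frac1{100}
\left(\begin{array}{ccc|ccc}
100&17&13&9&7&6\\
17&100&17&7&6&5\\
13&17&100&6&5&2\\ \hline
9&7&6&100&17&13+t\\
7&6&5&17&100&22\\
6&5&2&13+t&22&100
\end{array}\right).
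\]
Inspection of the rows shows that it is well-ordered. It has unit diagonal and
is strictly diagonally dominant, so it is the cosine similarity matrix of six
unit vectors. Its block $\bL_m$ is square and symmetric.

\begin{proposition}\label{prop:example}
For $t<0$ the scores of $\cS^m(t)$ satisfy $r'_1<r'_2<r'_3$, which is the true
order. For $t>0$ they satisfy $r'_2<r'_1<r'_3$. On the other hand, $\tau$ is
bounded below by a positive constant for $t$ near $0$. This holds for both
versions of $a$, for the eigenpairs of either $\bL'$ or $\bL_m$, and for all
choices of eigenvector signs.
\end{proposition}

\textit{Consequences:} For small $t>0$, the matrices $\cS^m(-t)$ and $\cS^m(t)$
are at distance $t/50<\tau$ and have different rankings, neither of which
contains a tie. So the claim~\eqref{eq:claim} is false. Since $t$ is arbitrarily
small, it stays false if $\tau$ is multiplied by any positive constant, and the
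failure cannot be ascribed to neglected second-order terms. The perturbation
does not touch $\cS$ or $\bL$, so it is irrelevant whether the reference is
recomputed.

The example also refutes the feature noise bound of~\cite{gclss}, whose
threshold is $\tau/(m+n-1)$. Indeed, take the rows of the lower triangular
Cholesky factor of $\cS^m(t)$ as features. Only the last of them depends on $t$,
and it does so continuously.

\textit{Other references:} A variant removes any dependence on how $r$ is
defined. Delete the second labeled sample, and share its similarity to each
unlabeled sample equally between the other two labeled samples. Then $m=2$ and
\[
-100\,\bL_m=\begin{pmatrix}12.5&9.5\\10&8\\8.5&4.5\end{pmatrix}.
\]
The new similarity matrix is again well-ordered and strictly diagonally
dominant. The block $\bL'$ is unchanged and $\bL_m$ has rank two, so $\tau$ is
still bounded below near $t=0$. The vector $\bL_m(1,-1)^\top$ equals the former
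$\bL_m(1,0,-1)^\top$. By Eq.~\eqref{eq:rows}, the reference
$\beta\one+\beta'(1,-1)^\top/\sqrt2$ therefore gives the scores
$\beta\one+\beta'r'(t)$, where $r'(t)$ denotes the former scores. Hence the swap
occurs for \emph{every} nonconstant reference. This includes both eigenvectors
of $\bL$, because its row sums $0.31$ and $0.22$ differ.

\subsection{Necessity of the gap}

\begin{proposition}\label{prop:gap}
Let $r$ be the Fiedler vector of the labeled samples.
\begin{enumerate}
\item[(a)] For every $\cS^m$ and every
$\rho>\lambda_n\,g\sqrt{\max\{m,n\}/2}$, some perturbation with $\eps\le\rho$
changes the ranking while leaving $\cS$ intact.
\item[(b)] If $m\ge3$, then for any blocks $\bL'$ and $\bL_m$ there is a labeled
block $\cS$ with positive entries for which $g=0$.
\end{enumerate}
\end{proposition}

By (a), every valid threshold is at most a multiple of $g$, and
Eq.~\eqref{eq:main} is optimal up to the factor
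$4M\sqrt{\max\{m,n\}}\,\lambda_n/\lambda_1$. By (a) and (b) together, when
$m\ge3$ no positive function of $\bL'$ and $\bL_m$ alone is a valid threshold
for general similarity matrices. The quantity $\tau$ depends on these two blocks
only.

\section{Discussion and conclusion}

In this paper, we have shown that the robustness theorem of GCLSS is vacuous
when read literally and false when its indices are taken to be distinct. The
obstruction is that $\hat g$ does not control the separation of the scores. With
the true gap in its place, robustness follows from one subtraction and a norm
estimate. Apart from the noise level, the corrected condition involves only
quantities of the batch at hand, so it can certify a whole ranking or individual
pairs. These findings concern the theoretical guarantee and have no bearing on
the experimental results reported in~\cite{gclss}.

\appendices

\section{Proof of the main theorem}\label{app:main}

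\begin{proof}[Proof of Lemma~\ref{lem:lap}]
The matrix $\Lap(X)$ is symmetric, so its spectral norm is its spectral radius.
This is at most its largest absolute row sum, which is at most $2\|X\|_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fiedler}]
If $m=2$, then $\tilde r=r$. Otherwise, let $P=\Lap(\cS)$, and let $P+E$ be its
noisy version, so that $\|E\|_2\le2\eps$ by Lemma~\ref{lem:lap}. Put
$p=\|r-\tilde r\|_2\|r+\tilde r\|_2$, and note that
$p^2/4=1-(r^\top\tilde r)^2$. Expanding $\tilde r$ in eigenvectors of $P$, and
then using that $\tilde r$ minimizes the form of $P+E$, we get
\begin{align*}
\gamma p^2/4&\le\tilde r^\top P\tilde r-r^\top Pr
\le r^\top Er-\tilde r^\top E\tilde r\\
&=(r-\tilde r)^\top E(r+\tilde r)\le2\eps p .
\end{align*}
Thus $p\le8\eps/\gamma$, and $\|r+\tilde r\|_2\ge\sqrt2$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
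Put $h=r'_i-r'_j$ and $\Delta\bL=\Lap(\Delta\cS^m)$. Since
$h\le\sqrt2\|r'\|_2<\sqrt2M$, the hypothesis and Lemma~\ref{lem:lap} give
$\|\Delta\bL\|_2\le2\eps<\lambda_1/2$. So the noisy unlabeled block is positive
definite, and $\tilde r'$ is well defined.

Let $\delta=\tilde r'-r'$ and $\tilde u=(\tilde r;\tilde r')$. The last $n$
entries of $\bL^mu$ and of $(\bL^m+\Delta\bL)\tilde u$ vanish. Subtracting,
\[
\bL'\delta=-[\Delta\bL\,\tilde u]_{\text{last }n}-\bL_m(\tilde r-r).
\]
We have $\|\tilde u\|_2\le\|u\|_2+\|\delta\|_2$, because $r$ and $\tilde r$ are
both unit vectors. The last term has norm at most $2\eps(M-\|u\|_2)$: it is zero
for a fixed reference, and Lemma~\ref{lem:fiedler} applies otherwise. Therefore
\[
\lambda_1\|\delta\|_2\le2\eps\,(M+\|\delta\|_2).
\]
Using $2\eps M\le\lambda_1h/(2\sqrt2)$ and $\lambda_1-2\eps>\lambda_1/2$, we
conclude that
\[
|\delta_i-\delta_j|\le\sqrt2\,\|\delta\|_2
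\le\frac{2\sqrt2\,\eps M}{\lambda_1-2\eps}<h .
\]
Hence $\tilde r'_i>\tilde r'_j$. Under Eq.~\eqref{eq:main}, either $g>0$ and
this applies to every pair, or $g=0$ and there is no perturbation.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Put $\kappa=\|\bL_m\|_\infty/\lambda_1$. By Eq.~\eqref{eq:rows},
$n\lambda_1\le\one^\top\bL'\one\le n\|\bL_m\|_\infty$, so $\kappa\ge1$. Also
$\|r'\|_2\le\|\bL_mr\|_2/\lambda_1\le\sqrt n\,\kappa$. Hence
$M\le\sqrt{n+1}\,\kappa$, and Theorem~\ref{thm:main} gives (a) and (b).

For (c), let $\mu$ be the mean of the two scores. By Eqs.~\eqref{eq:rows}
and~\eqref{eq:system}, $\bL'(r'-\mu\one)=-\bL_m(r-\mu\one)$. Here
$\|r'-\mu\one\|_2=g/\sqrt2$, and $\|r-\mu\one\|_2\ge1$ because $r\perp\one$. So
$g\ge\sqrt2\,\sigma_1/\lambda_2$. Finally $a\le\sqrt2$, since each row and
column of an orthogonal matrix is a unit vector.
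\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:feature}]
The labeled block is unchanged, so the reference is fixed. Only the off-diagonal
entries of one row and one column change, each by at most $\|\Delta z\|_2$. Thus
$\eps\le(m+n-1)\|\Delta z\|_2$, and Eq.~\eqref{eq:main} holds.
\end{proof}

\section{Verification of the counterexamples}

To check that $a>0$ without numerical eigenvectors, we use a standard
conjugation argument.

\begin{lemma}\label{lem:cubic}
Let $X$ be a symmetric integer $3\times3$ matrix whose characteristic polynomial
is irreducible over $\mathbb Q$ and whose trace is not divisible by $3$. Then
its eigenvalues are simple and nonzero, and its unit eigenvectors satisfy
$\alpha_{ki}\ne\alpha_{kj}$ and $|\alpha_{ik}|\ne|\alpha_{jk}|$ for all $k$ and
$i\ne j$.
\end{lemma}

\begin{proof}
The eigenvalues $\theta_1,\theta_2,\theta_3$ are simple and nonzero by
irreducibility. Choose an eigenvector $x$ for $\theta_1$ with entries in
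$K=\mathbb Q(\theta_1)$, and let $\phi_i:K\to\mathbb R$ be the embedding with
$\phi_i(\theta_1)=\theta_i$. Then $\phi_i(x)$ is an eigenvector for $\theta_i$.
If two given coordinates agreed in one of these vectors, they would agree in all
three, and the vectors could not span $\mathbb R^3$.

Next, $\alpha_{ik}^2=\phi_i(x_k^2/x^\top x)$. Since $K$ has prime degree, each
of its elements is rational or has three distinct images. In the rational case,
the three numbers $\alpha_{ik}^2$ would all equal $1/3$. Then
$X_{kk}=\sum_i\theta_i\alpha_{ik}^2=\operatorname{tr}(X)/3$ would not be an
integer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Put $c=(1,0,-1)^\top$. The matrix $100\Lap(\cS)$ has eigenvalues $0$, $43$, $51$
with eigenvectors $\one$, $c$, $(1,-2,1)^\top$. So $r=c/\sqrt2$, where the sign
is chosen to increase with the labels. Moreover $100\,\bL'=A+tcc^\top$ and
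$100\,\bL_m=-B$, with
\[
\setlength{\arraycolsep}{3pt}
A=\begin{pmatrix}52&-17&-13\\-17&57&-22\\-13&-22&48\end{pmatrix},\quad
B=\begin{pmatrix}9&7&6\\7&6&5\\6&5&2\end{pmatrix}.
\]
Let $q=(4,4,5)^\top$ and $v=(1137,-263,-1560)^\top$. Direct multiplication gives
\begin{gather*}
Aq=(75,50,100)^\top=25Bc,\qquad c^\top q=-1,\\
Av=83875\,c,\qquad c^\top v=2697 .
\end{gather*}
The solution of Eq.~\eqref{eq:system} is therefore
\[
r'(t)=\frac{q+sv}{25\sqrt2},\qquad s=\frac{t}{83875+2697\,t}.
\]
Since $|s|<10^{-5}$, the third score is the largest. The difference
$r'_1-r'_2=1400s/(25\sqrt2)$ has the sign of $t$. This proves the statements
about the order.

The characteristic polynomials of $A$ and $B$ are
\[
x^3-157x^2+7254x-83875,\quad x^3-17x^2-26x+11 .
\]
Both reduce modulo $2$ to the irreducible polynomial $x^3+x^2+1$, and neither
trace is divisible by $3$. By Lemma~\ref{lem:cubic}, at $t=0$ we have
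$\sigma_1>0$, $\lambda_1\ne0$ and $a>0$ under each stated reading. The largest
eigenvalue $\lambda_n$ is positive as well: $A$ is positive definite, and $-B$
has a positive eigenvalue because $\det(-B)=11$. Thus $\tau>0$ at $t=0$. Simple
eigenvalues and, up to sign, their unit eigenvectors vary continuously, so
$\tau$ stays bounded below near $t=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $e_i$ denote the standard basis vectors.

(a) Given $\delta\in\mathbb R^n$, add $\bL'\delta r^\top$ to the lower left
block of $\cS^m$ and its transpose to the upper right block. Since
$r\perp\one$, the block $\bL'$ does not change, while $\bL_m$ becomes
$\bL_m-\bL'\delta r^\top$. The new scores are exactly $r'+\delta$, and
$\eps\le\sqrt{\max\{m,n\}}\,\lambda_n\|\delta\|_2$. Choose $i\ne j$ with
$r'_i-r'_j=g$, and take $\delta=\frac b2(e_j-e_i)$ with $b$ slightly larger than
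$g$. Then $\eps\le\rho$ and $\tilde r'_i<\tilde r'_j$. If $g=0$, the roles of
$i$ and $j$ can be exchanged, so the ranking changes however the tie was broken.

(b) Put $w=\bL_m^\top(\bL')^{-1}(e_1-e_2)$. Since $m\ge3$, there is a unit
vector $r$ orthogonal to both $\one$ and $w$. Take
$\cS=\one\one^\top+rr^\top$, which has positive entries and does not affect
$\bL'$ or $\bL_m$. On $\one^\perp$ its Laplacian is $mI-rr^\top$, so its Fiedler
vector is $r$. Finally, $r'_1-r'_2=-w^\top r=0$.
\end{proof}

\end{document}
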